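# Complementarity without Łojasiewicz Inequalities

Claude

*Autonomous unpublished manuscript*

## — A Decreasing-Penalty Augmented Lagrangian Approach —

**Abstract.** Evens, Latafat, Themelis, Suykens and Patrinos proved that an augmented Lagrangian method with a feasible start finds an $\varepsilon$-KKT pair of a nonsmooth nonconvex equality constrained problem in finite time. Such a pair may be uninformative, since a large multiplier can turn a small constraint violation into a large error in the cost. Under the same assumptions and with the same subproblems, we obtain a pair that also satisfies the complementarity condition $\|\lambda\|\|F(z)\|\le\delta$. Earlier guarantees of this kind for augmented Lagrangian methods require a Łojasiewicz-type inequality or a constraint qualification. We need neither, because some subproblems are solved along a *decreasing* sequence of penalties. If $\Delta$ is the initial cost gap, the method solves $O(\Delta/\delta)$ subproblems, up to an additive polylogarithmic term. Given a bound on $\Delta$, $(2+o(1))\Delta/\delta$ subproblems suffice, and a lower bound matches this count, including the constant. An integral test then identifies exactly which bounds on the multiplier in terms of the violation can be guaranteed. For semialgebraic problems with a bounded level set, the returned cost is shown to approach a finite set of values.

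## I. Introduction

Augmented Lagrangian methods (ALM) replace a constrained problem with a series of unconstrained ones. This paper asks how strong an optimality certificate they can deliver, without any regularity of the constraints, for the following problem.

**Main problem.** *Let $f:\mathbb R^n\to\mathbb R\cup\{\infty\}$ be proper, lower semicontinuous and bounded below, and let $F:\mathbb R^n\to\mathbb R^p$ be locally Lipschitz. Given $z^0\in\operatorname{dom}f$ with $F(z^0)=0$,*

$$\operatorname*{minimize}_{z\in\mathbb R^n}\ f(z)\quad\text{subject to}\quad F(z)=0.\tag{1}$$

This is the setting of Evens et al. [8]. In their application $z$ collects the weights and states of a neural network, $F$ encodes the layers, and a forward pass provides $z^0$. Building on Grapiglia and Yuan [9], their main theorem states that an ALM with full multiplier steps stops at an $\varepsilon$-KKT pair after finitely many iterations. Adeoye, Latafat and Bemporad [1] later treated inequality constraints and proximal terms. None of these results makes the product of an equality multiplier and its residual small.

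The importance of this product was recognized by Andreani, Martínez and Svaiter [5], whose complementary approximate KKT (CAKKT) condition requires it to vanish. For smooth data, they showed that feasible limit points of a safeguarded ALM are CAKKT if the infeasibility measure obeys a generalized Łojasiewicz inequality. They also showed that this hypothesis cannot simply be dropped for that method. The sign-refined condition of [4] is obtained under the same hypothesis, and [2] characterizes the limit points of the safeguarded scheme. Prado, Santos and Simões [14] establish a weighted condition, which is equivalent to CAKKT for analytic constraints. Recent work obtains bounded multipliers, and hence complementarity, from error bound or Polyak–Łojasiewicz conditions, for smooth [3] and composite [11] problems.

We show that a change in the order in which penalties are visited makes such hypotheses unnecessary for complementarity. If the constraint violation at a point carries a sizable penalty, then *lowering* the penalty parameter lowers the augmented Lagrangian by a definite amount. This can happen only a limited number of times.

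The argument is a discrete relative of Struwe's monotonicity trick [16], with warm starts taking the place of a value function, so that no global minimization is needed. Birgin and Martínez [6] have also decreased penalties, for the different purpose of coping with failures of the inner solver.

### A. Contributions

**1)** We strengthen the main theorem of [8] under identical assumptions. The returned pair is $\varepsilon$-KKT, is $\delta$-complementary, and has cost at most $f(z^0)+\delta$. The number of subproblems is bounded explicitly (Theorem 1). To our knowledge, this is the first ALM guaranteed to attain complementarity for nonconvex equality constraints with local inner solves and without a Łojasiewicz-type inequality or a constraint qualification, even for smooth data.

**2)** We prove that the result is sharp. The number of subproblems is optimal, and the unmodified method of [8] may never attain complementarity (Theorem 2). Moreover, a bound $\|\lambda\|\le\psi(\|F(z)\|)$ can be guaranteed if and only if $\psi$ is not integrable at zero (Theorem 3).

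**3)** For semialgebraic problems with a bounded level set, including ReLU networks with weight decay, polylogarithmically many subproblems suffice and the returned cost is close to a fixed finite set (Theorem 4). The latter property fails for $\varepsilon$-KKT pairs.

### B. Organization

Section II motivates the stronger certificate. Section III presents the outer method and the main theorem, and Section IV its inner procedure. Sections V and VI treat sharpness and semialgebraic problems. Proofs are collected in the Appendix.

### C. Notation

We write $[N]=\{1,\dots,N\}$ and $\log^+=\max\{\log,0\}$, and $\|\cdot\|$ is the Euclidean norm. The symbol $\partial$ denotes the limiting subdifferential [15, Def. 8.3]. A point $z$ is *$\varepsilon$-stationary* for $\varphi$ if $\|v\|_\infty\le\varepsilon$ for some $v\in\partial\varphi(z)$. For tolerances $\varepsilon,\delta>0$ we set

$$\Delta:=f(z^0)-\inf f,\qquad \tau:=1+|\log\varepsilon|+|\log\delta|.$$

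## II. A complementary stopping criterion

The Lagrangian of (1) is $\mathcal L(z,\lambda):=f(z)+\langle\lambda,F(z)\rangle$, and its augmentation with penalty $\beta>0$ is

$$\mathcal L_\beta(z,\lambda):=\mathcal L(z,\lambda)+\tfrac\beta2\|F(z)\|^2=f(z)+\tfrac1{2\beta}\|\lambda+\beta F(z)\|^2-\tfrac1{2\beta}\|\lambda\|^2.\tag{2}$$

As in [8], $(z,\lambda)$ is an *$\varepsilon$-KKT pair* if $z$ is $\varepsilon$-stationary for $\mathcal L(\cdot,\lambda)$ and $\|F(z)\|_\infty\le\varepsilon$. We call it an *$(\varepsilon,\delta)$-CKKT pair* if, in addition,

$$\|\lambda\|\,\|F(z)\|\le\delta.\tag{3}$$

Condition (3) implies $\sum_i|\lambda_iF_i(z)|\le\delta$, which is the measure used in [5]. The two notions already differ on very simple networks.

**Example 1** (a deep chain). Consider scalar linear layers and one training pair, with input $x_0=0$ and label $1$. With $z=(w,x)$, the training problem of [8] has

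$$f(z)=\tfrac12(w_{N+1}x_N-1)^2+\tfrac{\mu_w}2\|w\|^2,\qquad F_j(z)=x_j-w_jx_{j-1},\quad j\in[N].$$

Every feasible point has $x=0$, so the unique solution is $z=0$, with cost $\frac12$. Let $\varepsilon<1$, $N=\lceil\log_2(1/\varepsilon)\rceil+1$ and $\mu_w=1/(16N)$.

The point with $w_1=0$, $w_2=\dots=w_{N+1}=2$ and $x_j=2^{j-N-1}$ has $f=\frac18$ and $\|F\|\le\varepsilon/2$. Thus $\min\mathcal L_{\beta_0}(\cdot,0)\le\frac14$ for $\beta_0=\varepsilon^{-2}$. With this penalty, $\lambda^0=0$ and exact minimization, [8, Alg. 1] stops after one iteration. It reports a cost of at most $\frac14$, although no network has cost below $\frac12$.

Now let $(z,\lambda)$ be $(\varepsilon,\delta)$-CKKT with $2\delta+\varepsilon\le\mu_w/2$, and put $t=\|F(z)\|_\infty$. If $|x_{j-1}|\le2t$ for some $j\in[N]$, then stationarity in $w_j$ and (3) give

$$|w_j|\le(|\lambda_jx_{j-1}|+\varepsilon)/\mu_w\le(2\delta+\varepsilon)/\mu_w\le\tfrac12,$$

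so that $|x_j|\le2t$. By induction these bounds hold for all $j\in[N]$. Stationarity in $w_{N+1}$ then gives $|w_{N+1}|\le3\varepsilon/\mu_w$. Hence, for small $\delta=\varepsilon$, *every* CKKT pair satisfies $\|z\|_\infty=O(\varepsilon\log(1/\varepsilon))$.

## III. The outer ALM algorithm

We use the same subproblems as [8]. An *inner call* at $(\hat z,\lambda,\beta)$, with $\hat z\in\operatorname{dom}f$, returns any point $y$ such that

$$y\text{ is $\varepsilon$-stationary for }\mathcal L_\beta(\cdot,\lambda)\quad\text{and}\quad\mathcal L_\beta(y,\lambda)\le\mathcal L_\beta(\hat z,\lambda).\tag{4}$$

Such a point exists by Ekeland's principle, since $\mathcal L_\beta(\cdot,\lambda)$ is lower semicontinuous and bounded below. For smooth networks, the Gauss–Newton routine of [8] computes one.

Algorithm 1 solves its $k$-th subproblem by a *sweep*, that is, a chain of inner calls whose penalties fall from $\sigma^{m_k}\beta_k$ to $\beta_k$. The integer $m_k$ is the *height* of the sweep. Sweeps are specified in Section IV.

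---
**Algorithm 1** ALM with sweeps for problem (1)

**Require:** feasible $z^0\in\operatorname{dom}f$; $\lambda^0\in\mathbb R^p$; $\beta_0>0$; $0<\gamma<1<\sigma$; tolerances $\varepsilon,\delta>0$; an integer $m_0\ge1$. Set $h=m_0$.

**For** $k=0,1,2,\dots$

1. Let $\hat z^k=z^k$ if $\mathcal L_{\sigma^{m_k}\beta_k}(z^k,\lambda^k)\le f(z^0)$, and $\hat z^k=z^0$ if not.
2. Run Algorithm 2 on $(\hat z^k,\lambda^k,\beta_k,m_k)$ with $\bar f=f(z^0)$. If it accepts a pair, **return** that pair.
3. Let $z^{k+1}$ be the last point of the sweep, and $\lambda^{k+1}=\lambda^k+\beta_kF(z^{k+1})$.
4. If $\|F(z^{k+1})\|_\infty\le\gamma\|F(z^k)\|_\infty$, let $\beta_{k+1}=\beta_k$ and $m_{k+1}=0$. Otherwise, choose any $\beta_{k+1}\ge\beta_k$, double $h$, and let $m_{k+1}=h$.
---

With all heights set to zero and the penalty rule of [8], the iterates are those of [8, Alg. 1]. To state the main result, define

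$$K(D):=\Big(\frac{\sigma}{\sigma-1}\Big)^2\Big(\frac{2D}\delta+1\Big),\qquad H(\lambda,\beta):=\Big\lceil\log_\sigma^+\max\Big\{\frac{\delta}{\beta\varepsilon^2},\frac{\sigma^2\|\lambda\|^2}{\beta\delta}\Big\}\Big\rceil.$$

**Theorem 1.** *On every instance of the main problem, Algorithm 1 stops after $O(\tau^2)$ iterations and returns an $(\varepsilon,\delta)$-CKKT pair $(z,\lambda)$ with $f(z)\le f(z^0)+\delta$. The total number of inner calls is at most*

1. *$3K(\Delta)+O(\tau^2)$, for any $m_0\ge1$;*
2. *$K(\Delta)+1$, if $m_0\ge K(\Delta)+H(\lambda^0,\beta_0)$.*

*The hidden constants depend only on $p,\Delta,\|\lambda^0\|,\beta_0,\gamma$ and $\sigma$.*

**Remark 1.** The multipliers are not safeguarded, the iterates need not be bounded, and $\beta_k$ may be kept constant. Item 2 requires only an upper bound on $\Delta$, and in network training $f(z^0)$ is one. As $\sigma\to\infty$ and $\delta/\Delta\to0$, its count is $(2+o(1))\Delta/\delta$.

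## IV. The Lagrangian subproblem via decreasing penalties

During a sweep the multiplier is held fixed, and each inner call starts from the answer to the previous one.

---
**Algorithm 2** Sweep

**Require:** $\hat z\in\operatorname{dom}f$; $\lambda\in\mathbb R^p$; $\beta>0$; a height $m\ge0$; a value $\bar f\ge\mathcal L_{\sigma^m\beta}(\hat z,\lambda)$. Set $y^{m+1}=\hat z$.

**For** $j=m,m-1,\dots,0$

1. Let $b_j=\sigma^j\beta$, and obtain $y^j$ from an inner call at $(y^{j+1},\lambda,b_j)$.
2. Let $\mu^j=\lambda+b_jF(y^j)$.
3. **Accept** $(y^j,\mu^j)$ and stop if
$$\|F(y^j)\|_\infty\le\varepsilon,\qquad\|\mu^j\|\|F(y^j)\|\le\delta,\qquad f(y^j)\le\bar f+\delta.\tag{5}$$
---

We say that level $j$ is *rejected* if it is visited and (5) fails.

**Lemma 1.** *In Algorithm 2, let $D=\bar f-\inf f$, $K=K(D)$ and $H=H(\lambda,\beta)$.*

1. *At every visited level $i$, the point $y^i$ is $\varepsilon$-stationary for $\mathcal L(\cdot,\mu^i)$, one has $\mathcal L_{b_i}(y^i,\lambda)\le\bar f$, and*
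$$\frac{\sigma-1}{2\sigma}\sum_{j=i}^mb_j\|F(y^j)\|^2\le D+\frac{\sigma\|\lambda\|^2}{2b_i}.\tag{6}$$
2. *Whatever its height, the sweep makes at most $K+H+1$ inner calls. If $m\ge K+H$, it accepts a pair within $K+1$ calls.*

Lemma 1 does not use feasibility of $\hat z$. Sweeps can therefore be applied to the output of any asymptotically feasible method, even when no feasible point is known.

**Corollary 1** (no feasible start). *Let $f$ and $F$ be as in the main problem. Let $u^k\in\operatorname{dom}f$ satisfy $F(u^k)\to0$ and $\sup_kf(u^k)<\infty$. Choose $\varepsilon_k\downarrow0$ and $m_k\to\infty$ with $\sigma^{m_k}\|F(u^k)\|^2\to0$. Run Algorithm 2 on $(u^k,0,1,m_k)$ with tolerance $\varepsilon_k$, omitting step 3, and let $(z^k,\lambda^k)$ be a visited pair minimizing $\|\mu^j\|\|F(y^j)\|$.*

*Then $z^k$ is $\varepsilon_k$-stationary for $\mathcal L(\cdot,\lambda^k)$, and*

$$F(z^k)\to0,\qquad\|\lambda^k\|\|F(z^k)\|\to0,\qquad f(z^k)\le f(u^k)+o(1).$$

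*In particular, for $C^1$ data every accumulation point of $(z^k)$ is a CAKKT point.*

## V. Sharpness of the results

### A. The number of subproblems

By an *augmented Lagrangian scheme* we mean any method that makes inner calls with multipliers and penalties of its choice, each started at $z^0$ or at an earlier answer. It outputs one of these points together with an arbitrary multiplier. It may be randomized and may know $f$ and $F$ completely.

**Theorem 2.** *Let $\Delta,\delta>0$, $\eta\in(0,1)$ and $T:=2\big(\frac{1-\eta}{1+\eta}\big)^2\frac\Delta\delta$. There are a $C^\infty$ instance with $n=2$, $p=1$ and gap $\Delta$, and an inner solver obeying (4), with the following properties.*

1. *If $\varepsilon\le\eta$, no augmented Lagrangian scheme outputs an $(\varepsilon,\delta)$-CKKT pair with fewer than $T$ inner calls.*
2. *If $T>1$, every iterate $k\ge1$ of [8, Alg. 1] has $\lambda^kF(z^k)=\frac{1+\eta}{1-\eta}\delta$, whatever the parameters. As $\varepsilon\downarrow0$, the points returned by that method stay bounded. At each of their accumulation points, $f$ decreases at unit rate along the feasible set, which is a line.*

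*In both cases, all the answers involved are local minimizers of their subproblems.*

Thus the constant $2$ in Remark 1 is optimal, and some modification of [8, Alg. 1] is necessary.

**Remark 2.** Theorems 1 and 2 count subproblems of the form (4), not function evaluations. The lower bound is specific to the quadratic augmentation. For instance, a solver for the different function $f+\frac\delta2\log(1+\|F\|^2/r^2)$, with $r=\varepsilon e^{-\Delta/\delta}$, would carry all the work in a single call.

### B. The strength of the certificate

A *gauge* is a continuous nonincreasing function $\psi:[0,\infty)\to(0,\infty]$ that is finite on $(0,\infty)$. Condition (3) is the case $\psi(t)=\delta/t$ of

$$\|\lambda\|\le\psi(\|F(z)\|).\tag{7}$$

The criterion below parallels the integral condition in Zhong's version of Ekeland's principle [18].

**Theorem 3.** *Let $\psi$ be a gauge and $\varepsilon,\delta>0$.*

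1. *Suppose that $\int_0^1\psi=\infty$, and replace the second test in (5) by $\|\mu^j\|\le\psi(\|F(y^j)\|)$. On every instance, the sweeps on $(z^0,\lambda^0,\beta_0,m)$ with $\bar f=f(z^0)$ and $m=1,2,4,\dots$ eventually accept an $\varepsilon$-KKT pair satisfying (7).*
2. *Suppose that $\int_0^1\psi<\infty$. There is an instance with $n=p=1$ and $\Delta=4\varepsilon^2+\int_0^{2\varepsilon}\psi$ on which no $\varepsilon$-KKT pair satisfies (7).*

For example, $\|\lambda\|\|F\|\log(e+1/\|F\|)\le\delta$ can always be attained, whereas $\|\lambda\|\|F\|^\theta\le\delta$ cannot for any $\theta\in(0,1)$.

**Remark 3.** Sweeps may use penalties that are exponential in $\Delta/\delta$. Numbers of this size are inherent in (3). Indeed, let $\Delta\ge\delta+4\varepsilon^2$ and apply Theorem 3(2) to $\psi(t)=\min\{\Lambda,\delta/t\}$, where

$$\Lambda=\frac{\delta}{2\varepsilon}\exp\Big(\frac{\Delta-4\varepsilon^2}{\delta}-1\Big).$$

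This gives an instance with gap $\Delta$ on which every $(\varepsilon,\delta)$-CKKT pair has $|\lambda|>\Lambda$.

## VI. Semialgebraic problems

On semialgebraic problems, Algorithm 1 avoids this exponential behavior without being told about the structure. Its certificate also obeys a Sard-type theorem, in the spirit of [10, 12].

**Theorem 4.** *Suppose that $f$ and $F$ are semialgebraic and that*

$$Z:=\{z: f(z)\le f(z^0)+1,\ \|F(z)\|_\infty\le1\}$$

*is bounded. There are a finite set $\Sigma\subset\mathbb R$ and constants $C,\theta>0$ such that the following hold for all $\varepsilon,\delta\in(0,1]$.*

1. *Every $(\varepsilon,\delta)$-CKKT pair with $z\in Z$, and in particular the output of Algorithm 1, satisfies $\operatorname{dist}(f(z),\Sigma)\le C(\varepsilon+\delta)^\theta$.*
2. *Algorithm 1 with $m_0=1$ makes at most $C\tau^2$ inner calls, and $\sigma^{m_k}\le C(\varepsilon\delta)^{-C}$ at every iteration.*

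*The constants may depend on the instance and on $\lambda^0,\beta_0,\gamma,\sigma$.*

The assumptions hold for the training problem of [8] with ReLU activations. Weight decay bounds the weights on $Z$, and the states are then bounded layer by layer.

Item 1 is false for $\varepsilon$-KKT pairs, as a variant of an example in [5] shows. Let $f(x,y)=y^2$ and $F(x,y)=(x,xy)$. Every point with $x\ne0$ is stationary for the Lagrangian with $\lambda=(2y^2/x,-2y/x)$. Taking $x$ small, the costs of $\varepsilon$-KKT pairs fill $[0,\infty)$ for every $\varepsilon>0$.

## VII. Conclusions

The finite termination theorem of [8] extends to a complementary certificate, without additional assumptions, once some subproblems are solved along decreasing penalties. The number of subproblems is optimal, and the attainable multiplier bounds are characterized by an integral test. The results are theoretical and assume exact arithmetic. The practical cost of the highly penalized calls, and their use with mini-batches, remain to be studied.

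## Appendix

The first item of the following lemma is from [8].

**Lemma A.1.** *Let $z\in\operatorname{dom}f$, $\lambda\in\mathbb R^p$ and $\beta>0$.*

1. *$\partial_z\mathcal L_\beta(z,\lambda)=\partial_z\mathcal L(z,\mu)$, where $\mu=\lambda+\beta F(z)$.*
2. *If $v\in\partial_z\mathcal L(z,\lambda)$, then $(v,F(z))\in\partial\mathcal L(z,\lambda)$.*

*Proof.* Let $G_1,G_2$ be $L$-Lipschitz near a common zero. For $a,b$ near that zero,

$$|\langle G_1(a),G_2(a)\rangle-\langle G_1(b),G_2(b)\rangle|\le L\big(\|G_1(a)\|+\|G_2(b)\|\big)\|a-b\|.$$

Thus $\langle G_1,G_2\rangle$ is strictly differentiable there, with zero gradient. Adding a strictly differentiable function shifts the limiting subdifferential by its gradient [13, Prop. 1.107]. The two claims now follow from

$$\begin{aligned}\mathcal L_\beta(z',\lambda)&=\mathcal L(z',\mu)+\tfrac\beta2\|F(z')-F(z)\|^2-\tfrac\beta2\|F(z)\|^2,\\ \mathcal L(z',\lambda')&=\mathcal L(z',\lambda)+\langle\lambda'-\lambda,F(z)\rangle+\langle\lambda'-\lambda,F(z')-F(z)\rangle.\qquad\blacksquare\end{aligned}$$

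For Theorem 4 we use the following standard facts [17].

- **(S1)** Sets defined by first-order formulas in semialgebraic data are semialgebraic. Semialgebraic subsets of $\mathbb R$ are finite unions of points and intervals.
- **(S2)** A semialgebraic function on an interval is $C^1$ and monotone between finitely many breakpoints. As $t\downarrow0$, a semialgebraic function of $t>0$ is $O(t^{-q})$ for some $q$. If it tends to zero, it is $O(t^\theta)$ for some $\theta>0$.
- **(S3)** A semialgebraic family of nonempty sets has a semialgebraic selection.
- **(S4)** The sets of a semialgebraic family have uniformly boundedly many connected components.

**Lemma A.2.** *Let $f$ and $F$ be semialgebraic, and let $r\mapsto(z(r),\lambda(r),v(r))$ be a semialgebraic curve with $v\in\partial_z\mathcal L(z,\lambda)$. Put $u=F\circ z$. For all but finitely many $r$,*

$$(f\circ z)'=\langle v,z'\rangle-\langle\lambda,u'\rangle.\tag{A.1}$$

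*Proof.* The function $\mathcal L$ is lower semicontinuous and semialgebraic. By the projection formula of [7], its domain has a finite partition into semialgebraic $C^1$ manifolds with the following property. On each manifold $\mathcal L$ is $C^1$, and the tangential component of every limiting subgradient is the gradient of the restriction.

By (S1) and (S2), after removing finitely many parameters, the curve $(z,\lambda)$ is $C^1$ and locally stays in one manifold, and $u$ is $C^1$. Lemma A.1(2) then gives $\frac{d}{dr}\mathcal L(z,\lambda)=\langle v,z'\rangle+\langle u,\lambda'\rangle$. Subtracting $\frac d{dr}\langle\lambda,u\rangle$ proves (A.1). ∎

### Proof of Theorem 1

We use Lemma 1, which is proved independently below. Step 1 ensures that $\bar f=f(z^0)$ is admissible in every sweep, so the lemma applies with $K=K(\Delta)$. By Lemma 1(1) and (5), an accepted pair has all the stated properties. Item 2 is Lemma 1(2) applied to the first sweep.

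For the remaining claims, suppose that iterations $0,\dots,k-1$ end without acceptance, where $k\ge1$. Below, $C$ denotes constants that depend only on the quantities listed in the theorem.

*Multipliers.* This estimate is the one used in [8, 9]. For $i<k$, Lemma 1(1) gives $\mathcal L_{\beta_i}(z^{i+1},\lambda^i)\le f(z^0)$. By (2),

$$\|\lambda^{i+1}\|^2/\beta_i\le\|\lambda^i\|^2/\beta_i+2\Delta.$$

Let $A=1+\|\lambda^0\|^2/\beta_0+2k\Delta$. Since $(\beta_i)$ is nondecreasing and $\beta_iF(z^{i+1})=\lambda^{i+1}-\lambda^i$, for $i<k$ we obtain

$$\max\{\|\lambda^i\|,\|\lambda^{i+1}\|\}\le\sqrt{A\beta_i},\qquad\|F(z^{i+1})\|\le2\sqrt{A/\beta_i}.\tag{A.2}$$

In particular, $\bar H:=\max_{i\le k}H(\lambda^i,\beta_i)\le C(\tau+\log k)$.

*Successful iterations.* Call an iteration successful if it passes the test in step 4. Suppose that iterations $i,\dots,i+\ell<k$ are all successful. They share the penalty $\beta_i$, so (A.2) yields

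$$\|F(z^{i+\ell+1})\|_\infty\le2\gamma^\ell\sqrt{A/\beta_i},\qquad\max\{\|\lambda^{i+\ell}\|,\|\lambda^{i+\ell+1}\|\}\,\|F(z^{i+\ell+1})\|\le2\sqrt p\,A\gamma^\ell.$$

Moreover, $f(z^{i+\ell+1})\le f(z^0)+\|\lambda^{i+\ell}\|\|F(z^{i+\ell+1})\|$. Since $(z^{i+\ell+1},\lambda^{i+\ell+1})$ failed (5), it follows that

$$\gamma^\ell>\min\Big\{\frac{\varepsilon\sqrt{\beta_0}}{2\sqrt A},\frac{\delta}{2\sqrt p\,A}\Big\}.$$

Hence at most $C(\tau+\log k)$ consecutive iterations are successful.

*Unsuccessful iterations.* Let $s$ be their number among $0,\dots,k-1$. If $s\ge2$, the sweep following the $(s-1)$-th one has height $2^{s-1}m_0$ and accepts no pair. Lemma 1(2) gives $2^{s-1}<K+\bar H$. Thus $s\le C(\tau+\log k)$ in all cases.

*Conclusion.* The last two bounds give $k\le C(\tau+\log k)^2\le2C\tau^2+2C\log^2k$. Since $\log^2k=o(k)$ and $\tau\ge1$, this forces $k=O(\tau^2)$. The algorithm therefore stops.

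Let $k$ now be the index of the final iteration. Then $\bar H=O(\tau)$, which also holds if $k=0$. The positive heights among $m_0,\dots,m_{k-1}$ are distinct terms of a doubling sequence, each smaller than $K+\bar H$. Their sum is at most $2(K+\bar H)$. Using Lemma 1(2) for the final sweep, the number of inner calls is at most

$$\sum_{i<k}(m_i+1)+K+\bar H+1\le3K+3\bar H+k+1=3K+O(\tau^2).\qquad\blacksquare$$

### Proof of Lemma 1

Stationarity follows from (4) and Lemma A.1(1). Put $t_j=\|F(y^j)\|$, $b_{-1}=\beta/\sigma$ and $\ell_j=\mathcal L_{b_j}(y^{j+1},\lambda)$. Then $\ell_m\le\bar f$. At a visited level $j$, (4) gives $\mathcal L_{b_j}(y^j,\lambda)\le\ell_j$, whence

$$\ell_{j-1}=\mathcal L_{b_j}(y^j,\lambda)-\tfrac12(b_j-b_{j-1})t_j^2\le\ell_j-\tfrac{\sigma-1}{2\sigma}b_jt_j^2.$$

Thus $\mathcal L_{b_i}(y^i,\lambda)\le\ell_i\le\bar f$. By (2), $\ell_{i-1}\ge\inf f-\sigma\|\lambda\|^2/(2b_i)$. Summing over $j=i,\dots,m$ proves (6).

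Next let $j\ge H$, so that $b_j\ge\max\{\delta/\varepsilon^2,\sigma^2\|\lambda\|^2/\delta\}$. Suppose that $b_jt_j^2\le(1-1/\sigma)\delta$. Then $t_j\le\varepsilon$ and $\|\lambda\|t_j\le\delta/\sigma$. Consequently,

$$\|\mu^j\|t_j\le\|\lambda\|t_j+b_jt_j^2\le\delta,\qquad f(y^j)\le\bar f+\|\lambda\|t_j\le\bar f+\delta,$$

and the pair is accepted. Every rejected level $j\ge H$ therefore has $b_jt_j^2>(1-1/\sigma)\delta$.

If levels $m,\dots,i$ are all rejected and $i\ge H$, then (6) gives

$$(m-i+1)\Big(\frac{\sigma-1}\sigma\Big)^2\frac\delta2<D+\frac\delta{2\sigma},$$

so $m-i+1<K$. Thus fewer than $K$ levels $j\ge H$ are rejected. There are at most $H$ lower levels and at most one accepted level, which gives the bound $K+H+1$. If $m\ge K+H$, there are more than $K$ levels $j\ge H$, so acceptance occurs among them within $K+1$ calls. ∎

### Proof of Corollary 1

Apply Lemma 1(1), whose proof does not use step 3, with $\bar f_k=f(u^k)+\frac12\sigma^{m_k}\|F(u^k)\|^2$. The numbers $D_k=\bar f_k-\inf f$ are bounded. Since $\mu^j=b_jF(y^j)$ and $b_j\ge1$, inequality (6) with $i=0$ gives

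$$\|F(z^k)\|^2\le\|\lambda^k\|\|F(z^k)\|\le\frac{2\sigma D_k}{(\sigma-1)(m_k+1)}\to0.$$

The same lemma gives stationarity and $f(z^k)\le\bar f_k=f(u^k)+o(1)$. ∎

### Proof of Theorem 2

*The instance.* Put $\kappa=\frac{1+\eta}{1-\eta}\delta$, $X=(1-\eta)\Delta$ and $d=(1+\eta)\kappa/2$, so that $T=X/d$. Choose $\varphi\in C^\infty(\mathbb R)$ with $\varphi(x)=-x$ for $x\le X$ and $\inf\varphi=-\Delta$. Choose a nondecreasing $\chi\in C^\infty(\mathbb R)$ with $\chi=0$ on $[-\frac14,\frac14]$ and $\chi(t+1)=\chi(t)+1$. Define $g(0)=0$ and

$$g(y)=\operatorname{sign}(y)\exp\Big(\tfrac\eta2\,\chi\big(|y|-1/|y|\big)\Big),\qquad y\ne0.$$

Near zero, each derivative of $g$ is $O(|y|^{-q}e^{-\eta/(2|y|)})$ for some $q$, so $g\in C^\infty(\mathbb R)$. The function $g$ is nondecreasing and vanishes only at zero. It takes each value $\pm e^{\eta j/2}$, $j\in\mathbb Z$, on an open interval. Let

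$$f(x,y)=\varphi(x),\qquad F(x,y)=g(y)e^{x/\kappa},\qquad z^0=(0,0).$$

The gap is $\Delta$, and the feasible set is the line $y=0$.

For $x\le X$ we have $\partial_x\mathcal L=-1+\lambda F/\kappa$. If $\varepsilon\le\eta$, then $\varepsilon$-stationarity implies $\lambda F\ge(1-\eta)\kappa>\delta$. Hence no $(\varepsilon,\delta)$-CKKT pair has $x\le X$.

*The solver.* Consider a call at $(\hat z,\lambda,\beta)$ with $\hat z=(\hat x,\hat y)$ and $\hat x+d<X$. Other calls are answered in any way consistent with (4). The equation $\beta u^2+\lambda u=\kappa$ has two real roots of opposite signs. Let $u$ be one with $\lambda u\le0$. Choose $j\in\mathbb Z$ such that

$$x:=\kappa\big(\log|u|-\eta j/2\big)\in[\hat x+\kappa/2,\ \hat x+d].$$

This is possible because the interval has length $\kappa\eta/2$. Choose $y$ near which $g$ is constantly $\operatorname{sign}(u)e^{\eta j/2}$, and answer $z=(x,y)$. Then $F(z)=u$.

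Near $z$, the function $\mathcal L_\beta(\cdot,\lambda)$ does not depend on $y$. At $z$,

$$\partial_x\mathcal L_\beta=-1+\frac{\lambda u+\beta u^2}\kappa=0,\qquad\partial_x^2\mathcal L_\beta=\frac{\kappa+\beta u^2}{\kappa^2}>0.$$

Thus $z$ is a local minimizer.

To check descent, put $\mu=\lambda+\beta u$. We have $\mu u=\kappa$ and $\beta u^2\ge\kappa$, so $\mu^2/\beta=\kappa^2/(\beta u^2)\le\kappa$. By (2),

$$\mathcal L_\beta(z,\lambda)\le-x+\frac\kappa2-\frac{\lambda^2}{2\beta}\le-\hat x-\frac{\lambda^2}{2\beta}\le\mathcal L_\beta(\hat z,\lambda).$$

The answer therefore satisfies (4) for every tolerance.

*Item 1.* By induction, after $t<T$ calls every available point has $x\le td<X$. None of these points belongs to a CKKT pair.

*Item 2.* Here $d<X$. The method of [8] restarts from $z^0$ whenever $\mathcal L_{\beta_k}(z^k,\lambda^k)>f(z^0)=0$. A call started at $z^0$ returns $z^{k+1}=(x,y)$ with $x\in[\kappa/2,d]$, and the multiplier update gives $\lambda^{k+1}F(z^{k+1})=\kappa$. Hence

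$$\mathcal L_{\beta_{k+1}}(z^{k+1},\lambda^{k+1})\ge\kappa-d>0.$$

By induction every call starts at $z^0$, which proves the first assertion. The returned point has $x\in[\kappa/2,d]$ and $|g(y)|\le\varepsilon$. Thus $y\to0$ as $\varepsilon\downarrow0$, and $\partial_xf=-1$ at every accumulation point. ∎

### Proof of Theorem 3

*Item 1.* Nonintegrability implies that $\psi(t)\to\infty$ as $t\downarrow0$. Let $b_j=\sigma^j\beta_0$, and let $r_j>0$ be the unique solution of $2b_jr=\psi(r)$. Then $r_j\downarrow0$, and

$$\int_{r_{j+1}}^{r_j}\psi\le r_j\psi(r_{j+1})=2b_{j+1}r_{j+1}r_j\le2\sigma b_jr_j^2.$$

Hence $\sum_jb_jr_j^2=\infty$.

Fix $i$ with $r_i\le\varepsilon$, $\|\lambda^0\|r_i\le\delta$ and $\psi(r_i)\ge2\|\lambda^0\|$. If $j\ge i$ and $t_j:=\|F(y^j)\|\le r_j$, then

$$\|\mu^j\|\le\|\lambda^0\|+b_jr_j\le\psi(r_j)\le\psi(t_j).$$

The other two tests also hold, since $t_j\le\varepsilon$ and $f(y^j)\le f(z^0)+\|\lambda^0\|t_j$.

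A sweep of height $m\ge i$ that accepts no pair therefore has $t_j>r_j$ for all $j=i,\dots,m$. Lemma 1(1) does not depend on the acceptance test, so (6) bounds $\sum_{j=i}^mb_jr_j^2$ independently of $m$. This is impossible for large $m$.

*Item 2.* Let $\pi$ be the projection onto $[-2\varepsilon,2\varepsilon]$, and set

$$F(z)=z,\qquad z^0=0,\qquad f(z)=-\int_0^{\pi(z)}\big(\psi(|t|)+2\varepsilon\big)\,dt.$$

The function $f$ is continuous and has the stated gap. Let $|z|\le\varepsilon$. If $\psi(|z|)<\infty$, then $f$ is $C^1$ near $z$, and $\varepsilon$-stationarity forces $\lambda\ge\psi(|z|)+\varepsilon$. This violates (7).

Otherwise $z=0$ and $\psi(0)=\infty$. Then $f(t)/t\to-\infty$ as $t\downarrow0$, so $f$ has no regular subgradient at zero. Its gradients at nearby points diverge. Hence $\partial f(0)=\emptyset$, and $z=0$ belongs to no $\varepsilon$-KKT pair. ∎

### Proof of Theorem 4

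By (S1), the set

$$S:=\{(z,\lambda,v):z\in Z,\ v\in\partial_z\mathcal L(z,\lambda),\ \|v\|_\infty\le1\}$$

is semialgebraic.

*Item 1.* For $t\in(0,1]$, let $S_t$ consist of the triples in $S$ for which $\|v\|_\infty$, $\|F(z)\|_\infty$ and $\|\lambda\|\|F(z)\|$ are at most $t$. Let $R_t=\{f(z):(z,\lambda,v)\in S_t\}$. These sets are nested and bounded, and they are nonempty by Theorem 1. Hence $\Sigma:=\bigcap_t\operatorname{cl}R_t$ is nonempty, compact and semialgebraic.

By compactness, the bounded semialgebraic function $t\mapsto\sup_{r\in R_t}\operatorname{dist}(r,\Sigma)$ tends to zero as $t\downarrow0$. By (S2) it is at most $Ct^\theta$. Taking $t=\max\{\varepsilon,\delta\}$ gives the estimate. It remains to prove that $\Sigma$ is finite.

If it is not, it contains a nonempty open interval $I$. Each $R_t\cap I$ is then dense in $I$, and thus omits only finitely many points of $I$. By (S3), for $r\in R_t\cap I$ we can select $(z,\lambda,v)(t,r)\in S_t$ with $f(z(t,r))=r$, semialgebraically in $(t,r)$. Write $u=F\circ z$, and let primes denote derivatives in $r$. For each $t$, Lemma A.2 gives

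$$1=\langle v,z'\rangle-\langle\lambda,u'\rangle$$

outside a finite set. At each such point one of two cases occurs.

- If $|\langle v,z'\rangle|\ge\frac12$, then $|z_i'|\ge1/(2nt)$ for some $i$.
- If $|\langle\lambda,u'\rangle|\ge\frac12$, then $|u_i'|\ge1/(2\sqrt p\|\lambda\|)>0$ for some $i$. Since $\|\lambda\|\|u\|\le t$, this gives $|u_i'|\ge|u_i|/(2\sqrt p\,t)$.

For fixed $t$, the zeros of $u_i$ with $u_i'\ne0$ are isolated, and hence finite in number. Up to a finite set, $I$ is therefore covered by the sets

$$P^\pm_{t,i}=\Big\{r:\pm z_i'\ge\frac1{2nt}\Big\},\quad i\in[n],\qquad Q^\pm_{t,i}=\Big\{r:u_i\ne0,\ \pm\frac{u_i'}{u_i}\ge\frac1{2\sqrt p\,t}\Big\},\quad i\in[p],$$

where membership includes existence of the derivative. By (S4), there is an $\ell>0$ such that, for every $t$, one of these sets contains a closed interval of length $\ell$.

For small $t$ this cannot be a set $P_{t,i}^\pm$, since $z_i$ would vary by at least $\ell/(2nt)$ while $Z$ is bounded. By (S1) and (S3), there are thus a fixed index $i$, a fixed sign and a semialgebraic function $a$ with $[a(t),a(t)+\ell]\subset Q^\pm_{t,i}$ for all small $t$. The mean value theorem applied to $\log|u_i|$ gives

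$$\left|\frac{u_i(t,a(t)+\ell)}{u_i(t,a(t))}\right|^{\pm1}\ge\exp\Big(\frac{\ell}{2\sqrt p\,t}\Big).$$

The left-hand side is semialgebraic in $t$, which contradicts (S2).

*Item 2.* Let $S'$ consist of the triples $(z,\mu,v)\in S$ with $\langle\mu,F(z)\rangle\ge\frac12\|\mu\|\|F(z)\|$. For $t>0$, define the semialgebraic function

$$\omega(t)=\sup\big\{\min\{1,\|\mu\|t\}:(z,\mu,v)\in S',\ \|F(z)\|=t\big\},\qquad\sup\emptyset:=0.$$

We claim that $\omega(t)\to0$ as $t\downarrow0$. If not, (S2) and (S3) give $c>0$ and a semialgebraic curve in $S'$, defined for small $t>0$, with $\|u(t)\|=t$ and $\|\mu(t)\|\ge c/t$, where $u=F\circ z$.

By (S2), $u(t)/t$ converges, and each component of $u'(t)$ has a limit in $[-\infty,\infty]$. By l'Hôpital's rule the limits agree. Thus, for small $t$, we have $\|u'-u/t\|\le\frac14$, and so $\langle\mu,u'\rangle\ge\|\mu\|/4$. On some interval $(0,t_1]$, Lemma A.2 now gives

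$$(f\circ z)'\le\|z'\|_1-\frac{c}{4t}.$$

The components of $z$ are bounded and monotone near zero, so $\|z'\|_1$ is integrable there. Integration yields $f(z(t))\to\infty$ as $t\downarrow0$, contradicting $z(t)\in Z$. This proves the claim.

By (S2) and $\omega\le1$, there are $C_1,\theta_1>0$ with $\omega(t)\le C_1t^{\theta_1}$ for all $t>0$. Hence $\omega(t)<\delta$ for $0<t\le\rho:=(\delta/(2C_1))^{1/\theta_1}$.

Now consider an inner call of Algorithm 1 with multiplier $\lambda$ and penalty

$$b\ge(4\Delta+4)\max\{\varepsilon^{-2},\ \rho^{-2},\ 16\|\lambda\|^2/\delta^2\}.\tag{A.3}$$

Let $y$ be its answer, $t=\|F(y)\|$ and $\mu=\lambda+bF(y)$. From $\mathcal L_b(y,\lambda)\le f(z^0)$ and $\|\lambda\|t\le bt^2/4+\|\lambda\|^2/b$, we obtain $bt^2\le4\Delta+4$. Hence $t\le\min\{\varepsilon,\rho\}$ and $\|\lambda\|t\le\delta/4$. The first and third tests in (5) hold, and $y\in Z$. The second test holds as well:

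- If $bt\le3\|\lambda\|$, then $\|\mu\|t\le4\|\lambda\|t\le\delta$.
- If $bt>3\|\lambda\|$, then $\langle\mu,F(y)\rangle\ge\frac23bt^2\ge\frac12\|\mu\|t$. Thus $(y,\mu,v)\in S'$ for some $v$, and $\omega(t)<\delta\le1$ gives $\|\mu\|t<\delta$.

A call satisfying (A.3) is therefore accepted. By (A.2) and Theorem 1, $\|\lambda^k\|^2/\beta_k=O(\tau^2)$ throughout the run. Since also $\beta_k\ge\beta_0$, there is an $\bar m=O(\tau)$ such that every sweep of height at least $\bar m$ satisfies (A.3) at its first call.

By the doubling rule, all heights are at most $\max\{1,2\bar m\}$ and their sum is $O(\tau)$. This gives $\sigma^{m_k}\le C(\varepsilon\delta)^{-C}$. Together with the $O(\tau^2)$ bound on the number of iterations, it also gives the stated number of inner calls. ∎
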